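# Which problems recycle facets? A dichotomy for valued constraint polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite set of cost functions on a finite domain, and consider the polyhedra of the minimization problems built from at most $m$ constraints using these functions. We show that the largest number of facets and the largest facet coefficient are either both $2^{O(m)}$ or both $2^{\Theta(m\log m)}$. In the second case, every full-dimensional 0/1-polytope with a Boolean description of size $N$ is a slice of one such polyhedron with $m=O(N)$, so all its facets are recycled at once. One can decide which case holds. If all costs are finite and P ≠ NP, the second case holds exactly when the problem is NP-hard.

## 1. Introduction

It is commonly believed that the facets of an NP-hard problem cannot all be known. Karp and Papadimitriou [16] supported this belief by a complexity argument. Fiorini [11] asked for geometric evidence and singled out two quantities: the number of facets and the largest coefficient of a facet-defining inequality. He then showed how to turn any facet of any 0/1-polytope into a facet of the acyclic subgraph polytope, leaving open in what sense the structure of the input survives.

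Do these phenomena actually distinguish hard problems from easy ones? At first sight they do not. The minimum $s$–$t$ cut problem has exponentially many facets, and trivial problems can have exponential coefficients (see Section 5). There are 0/1-polytopes with superexponentially many facets [3, 9] or superexponential coefficients [1], but they are random or built for the purpose, and some are easy to optimize over.

We show that the answer is nevertheless positive for valued constraint satisfaction problems. Each of the two quantities, and also the ability to recycle facets at linear cost, draws the same dividing line.

A *language* $\Gamma$ is a finite set of *cost functions* $\varphi:D^r\to\mathbb Z\cup\{\infty\}$, of various arities $r\ge1$, on a finite set $D$. An *instance* $I$ is a set of variables together with $m$ *constraints*. The $j$th constraint applies some $\varphi_j\in\Gamma$ to a tuple of variables, its *scope*. An assignment $\sigma$ of values in $D$ to the variables has a *cost vector* $z(\sigma)$, which lists the $m$ costs. The assignment is *feasible* if these costs are finite, and $I$ is feasible if such an assignment exists. Minimizing a nonnegatively weighted sum of the costs amounts to linear optimization over

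$$P(I)=\operatorname{conv}\{z(\sigma):\sigma\text{ feasible}\}+\mathbb R^m_+ .$$

For feasible $I$ this polyhedron is full-dimensional. We write its facet-defining inequalities as $c\cdot z\ge\tau$ with coprime integers $c_j$. Over all feasible instances with at most $m$ constraints, let $\operatorname{fac}_\Gamma(m)$ be the largest number of facets and $\operatorname{coef}_\Gamma(m)$ the largest coefficient $c_j$.

**Example 1.** Let $D=\{0,1\}$. The *vertex cover language* consists of the unary function $\varphi(a)=a$ and the binary function that is $\infty$ at $(0,0)$ and $0$ elsewhere. The single binary function that is $1$ on equal arguments and $0$ otherwise gives the maximum cut problem. Set covering with constraints of bounded size, maximum $k$-satisfiability and multiway cut with a fixed number of terminals arise in the same way.

Let $D_v$ be the set of values that the variable $v$ takes in feasible assignments. The *pruned basic relaxation* chooses a probability distribution $\alpha_v$ on each $D_v$. It also chooses, for each constraint, a distribution $\mu_j$ on its tuples of finite cost, such that the $k$th marginal of $\mu_j$ is $\alpha_v$ when $v$ is the $k$th variable of the scope. Let $L(I)$ be the set of all $z$ satisfying $z_j\ge\mathbb E_{\mu_j}\varphi_j$ for all $j$, for some such choice. Clearly $P(I)\subseteq L(I)$.

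We call $\Gamma$ *tame* if $P(I)=L(I)$ for every feasible instance, and *wild* otherwise. A triangle shows that the vertex cover and maximum cut languages are wild.

A *description of size $N$* of a 0/1-polytope $Q\subseteq\mathbb R^d$ is a system of $N$ Boolean conditions, each on at most three variables, whose solutions project onto the vertex set of $Q$. Auxiliary variables are allowed, and every variable must occur in a condition. A Boolean circuit of fan-in two that recognizes the vertices, even nondeterministically, gives a description of proportional size.

Finally, a *$K$-substitution* is a rational affine map

$$s(x)=z^0+x_1p^1+\dots+x_dp^d,$$

where the vectors $p^i$ are half-integral, have disjoint supports, and satisfy $\|p^i\|_1\le K$.

**Theorem 1.** *Let $\Gamma$ be a language. All constants below may depend on $\Gamma$.*

1. *If $\Gamma$ is tame, then $\operatorname{fac}_\Gamma(m)$ and $\operatorname{coef}_\Gamma(m)$ are both $2^{O(m)}$.*
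2. *If $\Gamma$ is wild, then both are $2^{\Theta(m\log m)}$. Moreover, there is a constant $K$ with the following property. Given a description of size $N$ of a full-dimensional 0/1-polytope $Q\subseteq\mathbb R^d$, one can compute in polynomial time a feasible instance $I$ with at most $KN$ constraints and a $K$-substitution $s$ such that*
$$Q=\{x\in\mathbb R^d: s(x)\in P(I)\}.\tag{1}$$
3. *There is an algorithm that decides whether a given language is tame.*

The theorem uses no complexity assumption. Its relation to NP-hardness, understood under Turing reductions, is as follows. We call a function *superexponential* if it is not $2^{O(m)}$.

**Corollary 2.** *Let $g$ be either $\operatorname{fac}_\Gamma$ or $\operatorname{coef}_\Gamma$.*

1. *Assume P ≠ NP, and that the sets $D_v$ can be computed in polynomial time, as they can when all costs are finite. Then the weighted minimization problem of $\Gamma$ is NP-hard if and only if $g$ is superexponential.*
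2. *Assume NP ⊄ P/poly, and let $\Gamma$ be any language. Then $g$ is superexponential if and only if there are feasible instances $I_1,I_2,\dots$, with $I_n$ computable in time polynomial in $n$, such that linear optimization over the family $P(I_n)$ is NP-hard.*

Three features of these results deserve mention.

- A single instance with an integrality gap forces the largest possible order of growth of the logarithms of both quantities. No intermediate growth occurs.
- All facets of $Q$ are recycled into the same polyhedron. Each input inequality is recovered, up to a positive factor, by substituting $z=s(x)$ in an output inequality.
- The same holds for the acyclic subgraph polytope (Corollary 13). This gives a structure-preserving procedure of the kind sought in [11].

The procedure has four phases. The first two depend only on the language.

**Phase 1.** From one instance with a gap, obtain a random rule that decodes the optimal assignments of certain gadgets into bits.

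**Phase 2.** Show that the expected decoded bit is an affine function of the cost vector.

**Phase 3.** Mask the description of $Q$ so that no single condition reveals anything about a solution, except possibly one coordinate $x_i$.

**Phase 4.** Replace the conditions by gadgets, and average over the masks to obtain $s$.

Section 2 contains the preliminaries and Section 3 the procedure. Section 4 completes the proofs of Theorem 1 and Corollary 2.

We end the introduction with the closest earlier work. The computational classification of languages is due to Thapper and Živný [20] for finite costs. For general costs it was reduced to the feasibility problem by Kozik and Ochremiak [18] and Kolmogorov, Krokhin and Rolínek [17]. We rely on the main theorem of [17]. When infinite costs are allowed, our dividing line differs from the computational one (see Section 5).

Polyhedral versions of reductions realize one polytope as a face of another, or more often as a projection of a face [2, 6, 19]. Projections transfer lower bounds on extension complexity [12]. They do not transfer the bounds considered here, because projecting can create new facets and enlarge coefficients. Phase 3 removes this obstacle with a protocol of Feige, Kilian and Naor [10]. The idea of hiding a computation from local observers is that of private circuits [15]. Broadbent and Grilo [7] used a related idea for the quantum marginal problem.

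## 2. Preliminaries

### 2.1. Upper bounds and slices

**Lemma 3.** *For every language, $\operatorname{fac}_\Gamma(m)$ and $\operatorname{coef}_\Gamma(m)$ are $2^{O(m\log m)}$. For a tame language they are $2^{O(m)}$.*

*Proof.* Let the integer $U\ge1$ bound the absolute values of the finite costs. A facet normal of $P(I)$ is orthogonal to $m-1$ independent vectors, each a unit vector or a difference of cost vectors. Cramer's rule bounds its coefficients by $m!(2U)^m$.

To count facets we use a volume argument, as Bárány did for 0/1-polytopes (see [22]). Intersecting $P(I)$ with $\{z\le (U+1)\mathbf 1\}$ keeps a facet for each facet of $P(I)$. The intersection is the convex hull of the boxes $[z(\sigma),(U+1)\mathbf 1]$, so it is a lattice polytope of volume at most $(2U+1)^m$. It has a triangulation into at most $m!(2U+1)^m$ lattice simplices, and therefore at most $(m+1)!(2U+1)^m$ facets.

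Now suppose that $P(I)=L(I)$, and discard the variables that occur in no scope. Then $P(I)$ is the projection of an integral system $Az+By\ge b$ with $O(m)$ rows, in which the absolute values of the entries of $A$ and $B$ sum to $O(m)$. Distinct facets of $P(I)$ have distinct faces as preimages, so there are $2^{O(m)}$ facets.

Each facet is defined by $\lambda^TAz\ge\lambda^Tb$ for an extreme ray $\lambda$ of the cone $\{\lambda\ge0:\lambda^TB=0\}$. We may scale $\lambda$ so that its nonzero entries are, up to sign, minors of $B$ or $1$. The absolute value of a minor is at most the product of the $\ell_1$-norms of its rows. This product is $2^{O(m)}$ because the norms sum to $O(m)$. The bound on coefficients follows. □

**Lemma 4.** *Let $P$ and $Q$ be full-dimensional polyhedra, and let $s$ be an affine map with $Q=s^{-1}(P)$. For every facet-defining inequality $a\cdot x\ge\alpha$ of $Q$, there are a facet-defining inequality $c\cdot z\ge\tau$ of $P$ and a number $\lambda>0$ such that*

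$$c\cdot s(x)-\tau=\lambda(a\cdot x-\alpha)\qquad\text{for all }x.$$

*In particular, $P$ has at least as many facets as $Q$.*

*Proof.* Substituting $s(x)$ in the facet-defining inequalities of $P$ gives a finite linear description of $Q$. Any such description contains a positive multiple of each facet-defining inequality of $Q$. □

### 2.2. Fractional polymorphisms

The facts in this subsection are known [17, 18, 21]. We prove them in the polyhedral form that we need. Write $\operatorname{dom}\varphi$ for the set of tuples of finite cost.

For a nonempty finite set $R$, an *$R$-ary operation* is a map $f:D^R\to D$. The *projections* are the operations $\operatorname{pr}_\rho(a)=a_\rho$ with $\rho\in R$. For $\pi:R\to S$, define the $S$-ary operation $f^\pi$ by $f^\pi(a)=f(a\circ\pi)$. We index the arguments of binary operations by $\mathbf 2=\{0,1\}$. An operation is *idempotent* if $f(a,\dots,a)=a$ for all $a$. It is *cyclic* if it has $n\ge2$ arguments and is invariant under their cyclic shift.

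Operations act on families of tuples coordinatewise. A *fractional polymorphism* of $\Gamma$ is a probability distribution $\omega$ on the $R$-ary operations such that

$$\mathbb E_{f\sim\omega}\ \varphi\big(f((t^\rho)_{\rho\in R})\big)\le\frac1{|R|}\sum_{\rho\in R}\varphi(t^\rho)\tag{2}$$

for every $\varphi\in\Gamma$ and every family $(t^\rho)_{\rho\in R}$ in $\operatorname{dom}\varphi$. Let $M(\Gamma)$ be the set of operations that have positive probability in some fractional polymorphism.

Our gadgets are the instances $G_R=G_R(\Gamma)$. The variable set of $G_R$ is $D^R$, so its assignments are the $R$-ary operations. It has one constraint for each $\varphi$ and each family $(t^\rho)$ in $\operatorname{dom}\varphi$. The $k$th variable in the scope of this constraint is $(t^\rho_k)_{\rho\in R}$.

Let $\bar z_R$ be the average of the cost vectors of the projections. Condition (2) says precisely that $\mathbb E_\omega z(f)\le\bar z_R$. Let $F_R$ be the smallest face of $P(G_R)$ containing $\bar z_R$. Then $\bar z_R$ lies in the relative interior of $F_R$.

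**Lemma 5.**

1. *An $R$-ary operation $f$ belongs to $M(\Gamma)$ if and only if it is feasible for $G_R$ and $z(f)\in F_R$.*
2. *For any instance with nonnegative weights, applying a member of $M(\Gamma)$ to optimal assignments gives an optimal assignment.*
3. *$M(\Gamma)$ contains the projections and is closed under composition.*
4. *If $M(\Gamma)$ contains a cyclic operation, then some fractional polymorphism is supported on cyclic operations.*

*Proof.* The face $F_R$ is the set of minimizers of some weight vector $w\ge0$. If $\mathbb E_\omega z(f)\le\bar z_R$, then every $f$ in the support of $\omega$ is optimal for $w$. Conversely, if $z(f)\in F_R$, then $\bar z_R=\varepsilon z(f)+(1-\varepsilon)z'$ for some $0<\varepsilon<1$ and $z'\in F_R$. Since $z'$ dominates a convex combination of cost vectors, we obtain a fractional polymorphism that uses $f$. This proves part 1.

Part 2 follows by taking the weighted sum of (2) over the constraints. For part 3, the uniform distribution on the projections satisfies (2). Closure under composition follows by applying part 2 to $G_R$ with the weights $w$.

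For part 4, let $n$ be the arity of the cyclic operation. Choose an $n$-ary fractional polymorphism $\omega$ that gives the largest possible mass $q>0$ to cyclic operations. Draw $f$ and $g$ independently from $\omega$, and form $g(f_1,\dots,f_n)$, where $f_i$ is $f$ with its arguments shifted cyclically $i$ times. Two applications of (2) show that this defines a fractional polymorphism. The resulting operation is cyclic whenever $f$ or $g$ is. Hence $1-(1-q)^2\le q$, and $q=1$. □

**Lemma 6.** *Let $\Delta$ be a language on a set $A$. There are a set $C\subseteq A$ and a unary fractional polymorphism $\eta$ of $\Delta$, supported on maps into $C$, with the following property. If $\Delta'$ is the restriction of $\Delta$ to $C$, then the unary members of $M(\Delta')$ form a group of permutations that preserve all costs.*

*Proof.* Choose $C$ minimal such that a unary fractional polymorphism $\eta$ supported on maps into $C$ exists. Let $\gamma\in M(\Delta')$ be unary, and let $G$ be the unary gadget of $\Delta'$.

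By Lemma 5(2), every nonnegative weighting of $G$ has an optimal assignment with values in $\gamma(C)$. Such assignments therefore generate $P(G)$, and the cost vector of the identity dominates a convex combination of their cost vectors. This combination is a unary fractional polymorphism of $\Delta'$ supported on maps into $\gamma(C)$. Composing it with $\eta$ and using minimality gives $\gamma(C)=C$. By Lemma 5(3), the unary members of $M(\Delta')$ form a group.

Now fix a unary fractional polymorphism of $\Delta'$ and a cost function, and go through its finite values $c$ in increasing order. Suppose that every operation in the support permutes the tuples of cost less than $c$. Then it maps each tuple of cost $c$ to a tuple of cost at least $c$, and (2) forces equality. By induction all finite costs are preserved, and hence so are the infinite ones. □

### 2.3. Two known theorems

**Theorem 7** (Kolmogorov, Krokhin and Rolínek [17]). *Suppose that a language has a fractional polymorphism supported on cyclic operations. Then, for every feasible instance, the minimum total cost equals the optimum of the pruned basic relaxation.*

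In [17], the pruned instance is called $(1,\infty)$-minimal. By repeating constraints, we get the same equality for all positive integral weights. So a language satisfying the hypothesis is tame.

The next statement combines the cyclic term theorem of Barto and Kozik [5] with the characterization, by Bulatov and Jeavons [8], of finite idempotent algebras without a Taylor term.

**Theorem 8.** *Let $\mathcal N$ be a set of idempotent operations on a finite set $C$ that contains the projections and is closed under composition. Suppose that $\mathcal N$ contains no cyclic operation. Then there are disjoint nonempty sets $B_0,B_1\subseteq C$, with union $B$, such that every $R$-ary $g\in\mathcal N$ has an index $\rho\in R$ satisfying*

$$b\in B^R,\ b_\rho\in B_i\quad\Longrightarrow\quad g(b)\in B_i\qquad(i=0,1).$$

The index $\rho$ is clearly unique. We say that $g$ *follows* $\rho$.

## 3. The procedure

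Throughout this section $\Gamma$ is wild. A *decoder* is a map $\xi$ that assigns to each $R$-ary $f\in M(\Gamma)$ an element $\xi(f)\in R$, for all $R$, in such a way that

$$\xi(f^\pi)=\pi(\xi(f))\qquad\text{for all }\pi:R\to S.$$

This is a minion homomorphism to the projections, in the terminology of [4]. Taking $R$ to be a singleton shows that $\xi(\operatorname{pr}_\rho)=\rho$.

A decoder suffices to prove NP-hardness, but the decoded bit need not be visible in the cost vector. The first two phases show that it can be made visible.

**Proposition 9.** *There are a finitely supported random decoder $\xi$ and an affine function $\ell$, bounded on $F_{\mathbf 2}$, such that*

$$\ell(z(f))=\mathbb E\,\xi(f)\qquad\text{for all binary }f\in M(\Gamma).\tag{3}$$

### Phase 1: Extracting decoders from a gap

Fix a feasible instance $I_0$ with $P(I_0)\ne L(I_0)$ in which every variable occurs in a scope. We turn this instance into a language, using a lifting construction from [17].

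The new domain $A$ is the disjoint union of the *blocks* $A_v=\{v\}\times D_v$. For the $j$th constraint of $I_0$, with scope $(v_1,\dots,v_r)$, define

$$\psi_j\big((v_1,a_1),\dots,(v_r,a_r)\big)=\varphi_j(a_1,\dots,a_r),$$

and let $\psi_j$ be infinite outside $A_{v_1}\times\dots\times A_{v_r}$. Let $\Delta$ consist of the functions $\psi_j$. Replacing each $\varphi_j$ by $\psi_j$ in $I_0$ changes neither $P(I_0)$ nor $L(I_0)$. Hence $\Delta$ is wild.

Take $C$, $\eta$ and $\Delta'$ from Lemma 6. We claim that $M(\Delta')$ contains no cyclic operation. Otherwise, Lemma 5(4) gives a fractional polymorphism $\nu$ of $\Delta'$ supported on cyclic operations. Drawing $g\sim\nu$ and $u\sim\eta$ independently and forming $g(u(a_1),\dots,u(a_n))$ gives one for $\Delta$. This contradicts Theorem 7.

Apply Theorem 8 to the idempotent members of $M(\Delta')$ to obtain $B=B_0\cup B_1$.

*The set $B$ lies in one block.* Otherwise, some $b\in B_0$ and $b'\in B_1$ lie in different blocks. Let $g$ agree with the binary projection $\operatorname{pr}_0$, except that $g(b',b)=b$. Condition (2) for $\Delta'$ only evaluates operations on arguments from a common block, so $g\in M(\Delta')$. But $g$ is idempotent and $g(b,b')=g(b',b)$, so it follows neither index. This is a contradiction.

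For $g\in M(\Delta')$, put $\gamma_g(c)=g(c,\dots,c)$. By Lemmas 5 and 6, the operation $\gamma_g^{-1}\circ g$ is an idempotent member of $M(\Delta')$. Let $\xi'(g)$ be the index that it follows. Since $\gamma_{g^\pi}=\gamma_g$, we have $\xi'(g^\pi)=\pi(\xi'(g))$. Also, $\xi'(g)$ depends only on the values of $g$ on arguments from a common block.

We now return to $\Gamma$. Any $f\in M(\Gamma)$ maps feasible assignments of $I_0$ to feasible assignments, so it preserves each $D_v$. Let $\tilde f$ be the operation on $A$ that acts as $f$ within each block and takes a fixed value on all other arguments. For $u$ in the support of $\eta$, let $f_u$ be the restriction of $u\circ\tilde f$ to arguments in $C$.

If $f$ is drawn from a fractional polymorphism of $\Gamma$ and $u$ independently from $\eta$, then the distribution of $f_u$ is a fractional polymorphism of $\Delta'$. Hence $f_u\in M(\Delta')$, and we may define

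$$\xi_u(f)=\xi'(f_u).$$

The operations $(f^\pi)_u$ and $(f_u)^\pi$ agree on arguments from a common block. Therefore $\xi_u$ is a decoder. Our random decoder is $\xi=\xi_u$ with $u\sim\eta$.

### Phase 2: Reading the decoded bit from the costs

The constraints of the unary gadget of $\Delta'$ are indexed by pairs $(j,t)$, where $t\in\operatorname{dom}\psi_j$ has all its entries in $C$. By Lemma 5(1), there are weights $w_{j,t}\ge0$ whose optimal assignments are exactly the unary members of $M(\Delta')$.

Call a map $g:C\to A$ *admissible* if $g(t)\in\operatorname{dom}\psi_j$ for all these pairs. For such a map, put

$$W(g)=\sum_{j,t}w_{j,t}\big(\psi_j(g(t))-\psi_j(t)\big).$$

This function has three properties.

- **(W1)** If $g$ has values in $C$, then $W(g)\ge0$, with strict inequality if $g$ is not a permutation.
- **(W2)** If $g$ has values in $C$, then $W(\gamma\circ g)=W(g)$ for every unary $\gamma\in M(\Delta')$.
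- **(W3)** $W(g)\ge\mathbb E_{u\sim\eta}W(u\circ g)$.

The first two follow from the choice of the weights and Lemma 6. The third follows from (2).

*Some admissible map $g:C\to C$ satisfies $g(B)\subseteq B_1$.* This is where pruning is used. Choose $b=(v,a)\in B_1$. Since $a\in D_v$, some feasible assignment $\sigma$ of $I_0$ has $\sigma(v)=a$. The map $h(v',a')=(v',\sigma(v'))$ is admissible. It sends all of $B$ to $b$, because $B$ lies in one block. For any $u$ in the support of $\eta$, the restriction $u|_C$ belongs to $M(\Delta')$. So $g=(u|_C)^{-1}\circ u\circ h$ is admissible, has values in $C$, and sends $B$ to $b$.

Among all admissible maps $g:C\to C$ with $g(B)\subseteq B_1$, let $g^*$ minimize $W$, and put $\delta=W(g^*)$. None of these maps is injective, so $\delta>0$ by (W1).

Write $\hat t$ for the tuple over $D$ obtained from $t$ by deleting the block labels. The coordinates of $P(G_{\mathbf 2}(\Gamma))$ are indexed by triples $(\varphi,t^0,t^1)$. Define

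$$\ell(z)=\frac1\delta\sum_{j,t}w_{j,t}\Big(z_{(\varphi_j,\ \hat t,\ \widehat{g^*(t)})}-\psi_j(t)\Big).$$

For a binary $f\in M(\Gamma)$, the map $g_f(c)=\tilde f(c,g^*(c))$ is admissible, and $\ell(z(f))=W(g_f)/\delta$. In particular,

$$\ell(z(\operatorname{pr}_0))=0,\qquad\ell(z(\operatorname{pr}_1))=1.\tag{4}$$

Suppose that $\xi_u(f)=1$. Then $\gamma_{f_u}^{-1}\circ f_u$ follows the index $1$, so $\gamma_{f_u}^{-1}\circ u\circ g_f$ maps $B$ into $B_1$. By (W2) and the choice of $g^*$, we have $W(u\circ g_f)\ge\delta$. If instead $\xi_u(f)=0$, then $W(u\circ g_f)\ge0$ by (W1). Now (W3) gives

$$\ell(z(f))\ge\mathbb E\,\xi(f).\tag{5}$$

Define $\ell'$ like $\ell$, but with the two tuples in each subscript exchanged. Applying (5) to $f$ with its arguments exchanged gives

$$\ell'(z(f))\ge1-\mathbb E\,\xi(f).\tag{6}$$

Both $\ell$ and $\ell'$ are nondecreasing in every coordinate. Each point of $F_{\mathbf 2}$ dominates a convex combination of vectors $z(f)$ with $f\in M(\Gamma)$. So $\ell\ge0$, $\ell'\ge0$ and $\ell+\ell'\ge1$ on $F_{\mathbf 2}$.

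By (4), $\ell+\ell'$ equals $1$ at the relative interior point $\bar z_{\mathbf 2}$. It therefore equals $1$ on all of $F_{\mathbf 2}$. Thus $0\le\ell\le1$ on this face, and both (5) and (6) are equalities. This proves Proposition 9. □

### Phase 3: Masking the description

Let $\Phi$ be a description of size $N$ of a full-dimensional 0/1-polytope $Q\subseteq\mathbb R^d$. Write each condition as a pair $(S,R)$, where $S$ is its set of variables and $R\subseteq\{0,1\}^S$ is its set of allowed tuples. In this phase all sums are modulo 2.

We build a new system $\Phi^*$. It keeps the variables $x_1,\dots,x_d$, and has two new variables $a_y,b_y$ for every variable $y$ of $\Phi$. For each $i$ it contains the *output condition*

$$x_i=a_{x_i}+b_{x_i}.$$

For each condition $(S,R)$ of $\Phi$, put $E=\{0,1\}^S$. Introduce fresh Boolean variables forming two vectors $h,q\in E$, two tables $r,T:E\to\{0,1\}$, and a bit $\beta$. Replace the condition by the following three, where $\chi_R$ is the indicator function of $R$:

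$$\begin{aligned}
&\text{(A)}\quad T(e)=r(e)+\chi_R(a_S+h+e)\ \text{ for all }e\in E;\\
&\text{(B)}\quad q=b_S+h\ \text{ and }\ \beta=r(q);\\
&\text{(C)}\quad T(q)+\beta=1.
\end{aligned}$$

These correspond to the two players and the referee in the protocol of [10]. The system $\Phi^*$ has $O(N)$ variables and conditions, and each condition has at most 22 variables.

**Lemma 10.** *In every solution of $\Phi^*$, the vector $x$ is a vertex of $Q$. Conversely, each vertex $x$ of $Q$ extends to a random solution of $\Phi^*$ in which every $a_y$ is uniform, and the variables of each condition of type (A), (B) or (C) are uniformly distributed over the allowed tuples of that condition.*

*Proof.* Conditions (A) and (B) imply $T(q)+\beta=\chi_R(a_S+b_S)$. So in any solution of $\Phi^*$, the vector $a+b$ solves $\Phi$ and extends $x$.

Conversely, fix a solution $\varepsilon$ of $\Phi$ extending $x$. Choose $a$ and all the vectors $h$ and tables $r$ uniformly and independently. Put $b=a+\varepsilon$, and define $T$, $q$ and $\beta$ by (A) and (B). This is a solution of $\Phi^*$.

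The allowed tuples of (A) are parametrized by $(a_S,h,r)$, which is uniform. Those of (B) are parametrized by $(b_S,h,r)$, which is also uniform. Those of (C) are parametrized by $(T,q)$. The vector $q$ is uniform and is determined by $(a,h)$, while $T$ is uniform conditionally on $(a,h)$. Hence $(T,q)$ is uniform. □

### Phase 4: Building the instance and slicing it

We apply to $\Phi^*$ the usual reduction associated with a decoder [4]. Take a copy of $G_{\mathbf 2}$ for each variable $y$ of $\Phi^*$, and a copy of $G_R$ for each condition $\kappa=(S,R)$.

For $y\in S$, let $\pi_y:R\to\mathbf 2$ be the coordinate map. Identify each variable $a\in D^{\mathbf 2}$ of the copy for $y$ with the variable $a\circ\pi_y$ of the copy for $\kappa$. Constraints are never merged. Call the resulting instance $I$.

An assignment of $I$ is a family of operations $f_y$ and $f_\kappa$ satisfying

$$f_y=f_\kappa^{\pi_y}\qquad\text{whenever $y$ occurs in $\kappa$.}\tag{7}$$

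The gadgets have bounded size, so $I$ has $O(N)$ constraints. We write $z^y$ and $z^\kappa$ for the parts of a vector $z$ that belong to the respective copies.

Each solution $\varepsilon$ of $\Phi^*$ gives a feasible assignment $\sigma_\varepsilon$ of $I$, namely $f_y=\operatorname{pr}_{\varepsilon_y}$ and $f_\kappa=\operatorname{pr}_{\varepsilon_S}$. For a vertex $x$ of $Q$, draw $\varepsilon$ as in Lemma 10 and put

$$s(x)=\mathbb E\,z(\sigma_\varepsilon).\tag{8}$$

**Proposition 11.** *For a constant $K$ depending only on $\Gamma$, the map (8) extends to a $K$-substitution. This substitution can be computed in polynomial time and satisfies (1).*

*Proof.* The costs in a copy depend only on the value of its variable, or on the tuple of values in its condition. By Lemma 10, their expectations are independent of $x$ for all conditions of types (A), (B) and (C). The same holds for all variables other than $x_1,\dots,x_d$, since each of them occurs in such a condition.

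There remain, for each $i$, the copy for $x_i$ and the copy for the $i$th output condition. In these two copies, each expected cost depends only on $x_i$ and is the average of two integers of bounded size. Interpolating between $x_i=0$ and $x_i=1$ gives a $K$-substitution. Its entries are averages over explicit sets of bounded size, so computing them does not require a solution of $\Phi$.

To prove (1), consider

$$F=\{z\in P(I):z^y\in F_{\mathbf 2}\text{ for all }y,\ \ z^\kappa\in F_R\text{ for all }\kappa=(S,R)\}.$$

Restriction to a copy of $G_R$ maps $P(I)$ into $P(G_R)$, so $F$ is a face of $P(I)$. Define the affine map

$$\Lambda(z)=\big(\ell(z^{x_1}),\dots,\ell(z^{x_d})\big).$$

We claim that $\Lambda(F)\subseteq Q$. Write $z\in F$ as a convex combination of cost vectors $z(\sigma)$, with positive weights, plus a nonnegative vector. By Lemma 5(1), all operations making up these assignments $\sigma$ belong to $M(\Gamma)$. On the copy for $x_i$, the nonnegative vector lies in the recession cone of $F_{\mathbf 2}$. It does not affect $\ell$, which is bounded on that face. It thus suffices to show that $\Lambda(z(\sigma))\in Q$ for each of these assignments.

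Let $\xi$ be any decoder. By (7), the allowed tuple $\xi(f_\kappa)\in R$ has coordinates $\xi(f_y)$, for $y\in S$. So $y\mapsto\xi(f_y)$ solves $\Phi^*$, and $(\xi(f_{x_i}))_i$ is a vertex of $Q$. By (3), $\Lambda(z(\sigma))$ is an average of such vertices. This proves the claim.

For each vertex $x$ of $Q$, we have $s(x)\in F$ and $\Lambda(s(x))=x$, because projections belong to $M(\Gamma)$ and decode to their own index. By convexity, $s(Q)\subseteq F$. The vertices of $Q$ affinely span $\mathbb R^d$, so $s(\mathbb R^d)$ lies in the affine hull of $F$, and $\Lambda\circ s$ is the identity.

Finally, let $x\in\mathbb R^d$ satisfy $s(x)\in P(I)$. Then $s(x)\in P(I)\cap\operatorname{aff}F=F$, and hence $x=\Lambda(s(x))\in Q$. □

## 4. Applications

### 4.1. Many facets and large coefficients

To obtain sharp bounds, we need input polytopes whose descriptions have size linear in their dimension. The first construction below adapts the permutohedron idea of Castillo and Ferroni [9]. The second uses Hadamard matrices, as do the constructions in [1, 14].

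**Lemma 12.** *For every power of two $k\ge2$, there are two full-dimensional 0/1-polytopes with descriptions of size $O(k)$ such that:*

1. *the first has at least $k!$ facets;*
2. *the second has a facet-defining inequality with both $1$ and $k^{k-1}$ among its left-hand side coefficients.*

*Proof.* For a set $Y\subseteq\{0,\pm1\}^n$ spanning $\mathbb R^n$, let

$$Q_Y=\operatorname{conv}\{(x,x')\in\{0,1\}^{2n}:x-x'\in Y\cup\{0\}\}.$$

This polytope contains the origin, the points $(e_i,e_i)$ and the points $(y^+,y^-)$ with $y\in Y$. So it is full-dimensional. Suppose that a vector $c\ne0$ satisfies $c\cdot y\ge0$ on $Y$, with equality on $n-1$ independent members. Then $c\cdot(x-x')\ge0$ is valid for $Q_Y$, and is tight at the origin and at $2n-1$ linearly independent vertices. Hence it defines a facet.

We specify the members of $Y$ as linear forms in $c$. A Boolean system defining $Y$, with two bits per entry, gives a description of $Q_Y$ of proportional size.

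For part 1, write $c=(a_1,\dots,a_k,b_1,\dots,b_k,e)$ and put $b_0=0$. Take the forms

$$\pm(b_j-b_{j-1}-e)\quad(1\le j\le k),\qquad\quad \sum_{i\in S}a_i-\sum_{j\le|S|}b_j\quad(S\subseteq\{1,\dots,k\}).$$

For any permutation $\pi$, all forms are nonnegative at the vector given by $a_i=\pi(i)$, $b_j=j$ and $e=1$. The forms of the first kind vanish there, as do those with $S=\pi^{-1}(\{1,\dots,j\})$. These equations determine $c$ up to scaling. The form with $S=\{\pi^{-1}(2)\}$ is positive, so $Y$ spans. We obtain $k!$ distinct facets.

A circuit with $O(k)$ gates recognizes $Y$. Apart from checking simple patterns, it only has to compare the numbers of nonzero entries in the $a$-part and the $b$-part. A binary tree of adders computes these numbers with $\sum_jO(jk/2^j)=O(k)$ gates.

For part 2, let $H$ be the Sylvester–Hadamard matrix of order $k$. Its entries are $\pm1$, and $H^2$ is $k$ times the identity. Write $c=(a,b)\in\mathbb R^{2k}$ and take the forms

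$$\pm\big(b_i-(Ha)_i\big)\quad(1\le i\le k),\qquad \pm\big(a_{i+1}-(Hb)_i\big)\quad(1\le i<k),\qquad a_1.$$

The forms of the first two kinds vanish exactly when $b=Ha$ and $a_{i+1}=ka_i$ for all $i<k$. The solutions form a line, spanned by the vector with $a_i=k^{i-1}$. The last form is positive on this vector. So $Y$ spans, and this vector gives the required facet.

To describe $Y$, use auxiliary bits for the kind of form, its sign and the index $i$. From the binary digits of the index, the $i$th unit vector and the $i$th row of $H$ are computed by repeated doubling. This takes $O(1+2+4+\dots+k)=O(k)$ gates. □

*Proof of Theorem 1.* Lemma 3 gives part 1 and the upper bounds in part 2. Proposition 11 gives (1).

Apply Proposition 11 to the two polytopes of Lemma 12. By Lemma 4, the first yields an instance with $O(k)$ constraints and at least $k!$ facets. The second yields an instance with $O(k)$ constraints and a facet whose primitive integral normal $c$ satisfies

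$$c\cdot p^i=\lambda,\qquad c\cdot p^{i'}=\lambda k^{k-1}$$

for some indices $i,i'$ and some $\lambda>0$. Since $p^i$ is half-integral, $\lambda\ge1/2$. Hence $\|c\|_\infty\ge k^{k-1}/(2K)$. Taking for $k$ a suitable power of two of order $m$ proves both lower bounds.

For part 3, note that Phase 4 uses only the conclusion of Proposition 9, and only for operations with at most $2^{22}$ arguments. Consider that conclusion with decoders restricted to these arities. It holds for every wild language. Conversely, it implies the lower bounds just proved, so it fails for every tame language.

This restricted condition is decidable. The relevant members of $M(\Gamma)$ can be listed using Lemma 5(1), and there are finitely many restricted decoders. Equation (3) is linear in their probabilities and in the coefficients of $\ell$. So is the requirement that $\ell$ be constant along the recession cone of $F_{\mathbf 2}$. It remains to solve one linear program. □

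### 4.2. Facets detect hardness

*Proof of Corollary 2.* By Theorem 1, $g$ is superexponential exactly when $\Gamma$ is wild.

Suppose that $\Gamma$ is wild. The cut polytope of the complete graph on $n$ nodes is full-dimensional, and the conditions $x_{ij}=y_i+y_j\pmod2$ describe it. Theorem 1 produces, in polynomial time, an instance $I_n$ of which it is a slice. By the equivalence of optimization and separation [13], an optimization oracle for $P(I_n)$ gives a separation oracle for $P(I_n)$. Through (1), this gives a separation oracle for the cut polytope, and hence solves the maximum cut problem. So optimization over the family $P(I_n)$ is NP-hard.

Suppose that $\Gamma$ is tame. Once the sets $D_v$ are known, optimization over $P(I)=L(I)$ is a linear program of linear size. Under the hypothesis of part 1, the problem is therefore polynomial. In part 2, the sets $D_v$ of $I_n$ do not depend on the weights and can be supplied as advice. NP-hardness would then imply NP ⊆ P/poly. □

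### 4.3. The acyclic subgraph polytope

Let $P^n_{\mathrm{DC}}$ be the dicycle covering polytope of the complete digraph on $n$ nodes. The acyclic subgraph polytope is $P^n_{\mathrm{AC}}=\mathbf 1-P^n_{\mathrm{DC}}$. Both are full-dimensional.

**Corollary 13.** *There is an absolute constant $K$ such that every full-dimensional 0/1-polytope $Q$ with a description of size $N$ equals $s^{-1}(P^n_{\mathrm{AC}})$ for some $n\le KN$ and some $K$-substitution $s$. Up to a positive factor, every facet-defining inequality of $Q$ arises by substituting $s$ in a facet-defining inequality of $P^n_{\mathrm{AC}}$.*

*Proof.* Apply the procedure to the vertex cover language, obtaining $I$ and $s$. We use a variant of the digraph in [11, Section 4.1].

For each variable $v$, create nodes $v^-$ and $v^+$. For each unary constraint on $v$, add a path of length two from $v^-$ to $v^+$ through a new node. The first arc of this path carries the coordinate of that constraint, and the second is fixed to $0$. For each binary constraint on $(v,w)$, add the arcs $v^+w^-$ and $w^+v^-$, fixed to $0$. Fix all remaining arcs of the complete digraph to $1$.

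Given an arc set that respects the fixed values, call $v$ *blocked* if the set contains the first arcs of all paths of $v$. The set meets every dicycle if and only if every binary constraint has a blocked variable. So each feasible cost vector of $I$ gives a dicycle cover, and each such cover dominates a feasible cost vector on the unary coordinates.

By (8), the coordinates of $s$ that belong to binary constraints vanish identically. Drop them and append the fixed values to obtain a substitution $s'$. By (8), $s'(Q)\subseteq P^n_{\mathrm{DC}}$. Conversely, if $s'(x)\in P^n_{\mathrm{DC}}$, then $s'(x)$ is an average of covers that respect the fixed values. Hence $s(x)\in P(I)$ and $x\in Q$.

The substitution $\mathbf 1-s'$ therefore works for $P^n_{\mathrm{AC}}$. The last assertion is Lemma 4. □

Every facet-defining inequality of a full-dimensional 0/1-polytope in $\mathbb R^d$ also defines a facet of a 0/1-simplex, which has a description of size $O(d^2)$. So any single facet can be recycled at this cost, into the acyclic subgraph polytope or into the polyhedra of any wild language.

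## 5. Further remarks

The exponential bounds for tame languages are attained. Any language of submodular functions on $\{0,1\}$ is tame, by Theorem 7 applied to the uniform distribution on $\min$ and $\max$. This covers the minimum $s$–$t$ cut problem, whose polyhedron has a facet for every simple $s$–$t$ path. It also covers the function $\varphi(a,b)=2a-b$. Applying this function to consecutive variables of a path $v_1,\dots,v_{m+1}$ gives the valid inequality

$$\sum_{j=1}^m2^{m-j}z_j\ge-1.$$

It is tight whenever $v_1=0$ and $v_{m+1}=1$, and the corresponding cost vectors span a hyperplane. Thus exponential growth of either quantity is no evidence of hardness, even for a fixed language.

With infinite costs, a tame language can be NP-hard merely because feasibility is hard. For 3-satisfiability with costs $0$ and $\infty$, every nonempty $P(I)$ is an orthant. Corollary 2(2) identifies what the facets detect in general: the hardness that remains when the polyhedra are fixed and only the objective varies.

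Extension complexity separates the same two classes. It is $O(m)$ for tame languages. For wild languages it reaches $2^{\Omega(\sqrt m)}$, by the slices of Section 4.2 and the lower bound for cut polytopes [12].

The dichotomy concerns fixed finite languages, and $m$ counts all constraints, including those with costs $0$ and $\infty$ only. The link with hardness does not extend to arbitrary families of 0/1-polytopes, since one can optimize over the first family of Lemma 12 by sorting. It would be interesting to know whether it extends to problems in which each variable occurs in at most two non-unary constraints, a class that includes matching.
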